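# A SHORT PROOF OF LOCAL CONVERGENCE OF AUGMENTED LAGRANGIAN METHODS UNDER SECOND-ORDER SUFFICIENCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Fernández and Solodov on the augmented Lagrangian method for nonlinear programs with twice continuously differentiable data. The method starts near a primal-dual solution satisfying the second-order sufficient condition. Its subproblems are solved exactly, or to a tolerance of smaller order than the current residual, under the usual localization condition with a sufficiently large constant. For large enough penalty parameters the primal-dual iterates are then well-defined and converge $Q$-linearly, and they converge $Q$-superlinearly if the parameters tend to infinity. Neither a constraint qualification nor strict complementarity is assumed. The proof rests on two inequalities that come from a single compactness argument. Their sum yields the local error bound, and one of them yields solvability of the subproblems together with a bound on the step. Beyond calculus and basic properties of projections, we use only Hoffman's bound for linear systems.

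**Key words.** Augmented Lagrangian, method of multipliers, second-order sufficiency, error bound, nonunique multipliers, rate of convergence.

**AMS subject classifications.** 90C30, 90C31, 65K05.

## 1. Introduction.

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ be twice continuously differentiable, and let $0\le l\le m$. We are concerned with the problem

$$
\min f(x)\quad\text{s.t.}\quad g_i(x)=0,\ i=1,\dots,l,\qquad g_i(x)\le0,\ i=l+1,\dots,m.\tag{1.1}
$$

Put $Q=\mathbb R^l\times\mathbb R_+^{m-l}$. The polar of this cone is $Q^\circ=\{0\}\times\mathbb R_-^{m-l}$, so the constraints read $g(x)\in Q^\circ$. With $\Pi_Q$ denoting the projection onto $Q$, the Lagrangian and the augmented Lagrangian of (1.1) are

$$
L(x,\mu)=f(x)+\langle\mu,g(x)\rangle,\qquad
\bar L(x,\mu;\rho)=f(x)+\frac1{2\rho}\Big(\|\Pi_Q(\mu+\rho g(x))\|^2-\|\mu\|^2\Big).
$$

An iteration of the augmented Lagrangian method [10, 15, 16] minimizes $\bar L(\cdot,\mu^k;\rho_k)$, perhaps approximately, to obtain $x^{k+1}$. It then sets $\mu^{k+1}=\Pi_Q(\mu^k+\rho_kg(x^{k+1}))$.

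Some notation is needed to describe what is known about this method. The Karush–Kuhn–Tucker (KKT) system of (1.1) is

$$
\nabla_xL(x,\mu)=0,\qquad Q\ni\mu\perp g(x)\in Q^\circ.\tag{1.2}
$$

Throughout, $\bar w=(\bar x,\bar\mu)$ is a fixed solution of (1.2), and $\mathcal M$ is the set of all $\mu$ for which $(\bar x,\mu)$ solves (1.2). Let $\mathcal I=\{i\mid g_i(\bar x)=0\}$, and let $\mathcal J$ consist of the remaining indices. The critical cone is

$$
\mathcal C=\left\{v\in\mathbb R^n\ \middle|\
\begin{array}{l}
\langle g_i'(\bar x),v\rangle=0\ \text{ if } i\le l\text{ or }\bar\mu_i>0,\\
\langle g_i'(\bar x),v\rangle\le0\ \text{ for all other } i\in\mathcal I
\end{array}\right\},
$$

and the second-order sufficient condition (SOSC) is

$$
\langle\nabla^2_{xx}L(\bar x,\bar\mu)v,v\rangle>0\qquad\forall\,v\in\mathcal C\setminus\{0\}.\tag{1.3}
$$

The classical local theory [1] supplements (1.3) with linear independence of the active constraint gradients and strict complementarity. Fernández and Solodov [4, Theorem 3.4] showed that both can be dropped if the starting point is close to $\bar w$. Their proof has four components:

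- quadratic growth of $\bar L$, uniformly over nearby multipliers, derived from a second-order expansion of $\bar L$;
- an error bound for (1.2) and the equivalent upper-Lipschitz stability of its solutions, quoted from the literature (see [6, 5, 14]);
- existence of subproblem minimizers and a bound on the primal-dual step, the latter by a long argument by contradiction;
- an adaptation of Fischer's framework for generalized equations [5].

The result has since been extended in several directions. Izmailov and Kurennoy [12] treat the method within an abstract Newtonian framework. For equality constraints, Izmailov, Kurennoy and Solodov [13] replace SOSC by noncriticality. Piecewise linear-quadratic composite problems are covered in [8]. Second-order cone, semidefinite and more general composite problems are covered, under additional hypotheses, in [7, 18, 9]. The papers of Hang and Sarabi [8, 9] are the closest to ours after [4], since their results contain the theorem for (1.1). They obtain uniform growth through second subderivatives, treat the error bound separately, and conclude by an abstract theorem of Fischer's type.

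In this paper we prove the theorem of [4] in full, error bound included, by a shorter route. There are three simplifications.

First, SOSC is invoked just once, to obtain a pair of inequalities (Lemma 3.1). They involve neither $\bar L$ nor the penalty parameter, so no second-order theory of nonsmooth functions is needed. The first is the uniform growth condition. Adding the second to it cancels the objective values and, with Hoffman's bound, leaves the error bound (Proposition 3.2).

Second, we use the growth condition with a fixed coefficient, while the subproblem has a larger penalty parameter. The surplus is a quadratic term in the multiplier step. Keeping this term gives existence of a minimizer and the bound on the step from one inequality (Proposition 3.3).

Third, the induction is carried out on the KKT residual, which contracts for an elementary reason. Generalized equations and their stability are therefore not needed.

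Several ingredients are borrowed. The compactness argument in Lemma 3.1 is of the kind familiar from Debreu's lemma [3]. Growth of $\bar L$ at a fixed multiplier, and comparison of different penalty parameters through constraint perturbations, go back to Rockafellar [16, 17]. The error bound is a known result [6, 5, 14], and Hoffman's bound is the standard tool for its dual part. Minimizing over a ball and comparing with the value at $\bar x$ is as in [4]. Step bounds based on uniform growth also appear in [8, 9], and we claim no priority for the idea of estimating steps by function values. The residual estimate (2.9) is taken from [4, (4.2)], where it serves only to bound the penalty parameters. The summation of step lengths follows [5]. Our contribution is the way these are derived and combined.

Section 2 states the algorithm and collects elementary facts. Section 3 contains the proof. Section 4 recovers two further results of [4], on the primal rate and on boundedness of the penalty parameters.

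As for notation, norms are Euclidean, $B$ is the closed unit ball, and $\Pi_S$ is the projection onto a closed convex set $S$. We write $u\perp v$ for $\langle u,v\rangle=0$. Projections are nonexpansive, and

$$
\nu=\Pi_Q(a)\quad\Longleftrightarrow\quad Q\ni\nu\perp a-\nu\in Q^\circ.\tag{1.4}
$$

## 2. The iterative scheme and preliminary facts.

For $w=(x,\mu)$, define the residual

$$
\sigma(w)=\big\|\big(\nabla_xL(x,\mu),\ \mu-\Pi_Q(\mu+g(x))\big)\big\|.\tag{2.1}
$$

This function is Lipschitz continuous on bounded sets. By (1.4), its zeros are the solutions of (1.2).

We study the same scheme as [4]. Fix $\hat c>0$. Given $w^k=(x^k,\mu^k)\in\mathbb R^n\times Q$, put $\sigma_k=\sigma(w^k)$ and stop if $\sigma_k=0$. Otherwise, for a penalty parameter $\rho_k>0$ and a tolerance $\epsilon_k\ge0$, choose any $w^{k+1}=(x^{k+1},\mu^{k+1})$ such that

$$
\|\nabla_x\bar L(x^{k+1},\mu^k;\rho_k)\|\le\epsilon_k,\tag{2.2}
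$$

$$
\mu^{k+1}=\Pi_Q(\mu^k+\rho_kg(x^{k+1})),\tag{2.3}
$$

$$
\|w^{k+1}-w^k\|\le\hat c\,\sigma_k.\tag{2.4}
$$

The localization condition (2.4) excludes remote stationary points of the subproblem.

We next record some consequences of the multiplier update. For any $x$, $\mu$ and $\rho>0$, let

$$
\nu=\Pi_Q(\mu+\rho g(x)),\qquad p=(\nu-\mu)/\rho.\tag{2.5}
$$

Since $\mu+\rho g(x)-\nu=\rho(g(x)-p)$, relation (1.4) gives

$$
Q\ni\nu\perp g(x)-p\in Q^\circ.\tag{2.6}
$$

Substituting $\nu=\mu+\rho p$ into the definition of $\bar L$, we get

$$
\bar L(x,\mu;\rho)=f(x)+\langle\mu,p\rangle+\frac\rho2\|p\|^2.\tag{2.7}
$$

The gradient of $\frac12\|\Pi_Q(\cdot)\|^2$ is $\Pi_Q$, so

$$
\nabla_x\bar L(x,\mu;\rho)=\nabla_xL(x,\nu).\tag{2.8}
$$

By (2.6) and (1.4), $\nu=\Pi_Q(\nu+g(x)-p)$. Hence $\|\nu-\Pi_Q(\nu+g(x))\|\le\|p\|$, and

$$
\sigma(x,\nu)\le\|\nabla_x\bar L(x,\mu;\rho)\|+\|\nu-\mu\|/\rho.\tag{2.9}
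$$

Also, $\Pi_Q(\rho g(\bar x))=0$ implies $\|\Pi_Q(\mu+\rho g(\bar x))\|\le\|\mu\|$, so

$$
\bar L(\bar x,\mu;\rho)\le f(\bar x).\tag{2.10}
$$

The one result we quote is Hoffman's bound [11]. *If a finite linear system $A\nu=a$, $C\nu\le c$ has a nonempty solution set $S$, then there is $h>0$ such that $\operatorname{dist}(\nu,S)\le h(\|A\nu-a\|+\|\max\{0,C\nu-c\}\|)$ for all $\nu$.* The set $\mathcal M$ is defined by the linear conditions $\nu\in Q$, $\nu_{\mathcal J}=0$ and $\nabla_xL(\bar x,\nu)=0$. Therefore

$$
\operatorname{dist}(\nu,\mathcal M)\le h\|\nabla_xL(\bar x,\nu)\|\qquad\text{for all }\nu\in Q\text{ with }\nu_{\mathcal J}=0.\tag{2.11}
$$

## 3. Local convergence analysis.

We begin with the only place where SOSC is used directly.

**Lemma 3.1.** *If SOSC (1.3) holds, there exist $r,\delta>0$ with the following property. Let $x\in\bar x+\delta B$ and $g(x)-p\in Q^\circ$. Then, for every $\lambda\in\mathcal M\cap(\bar\mu+\delta B)$,*

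$$
\frac1r\|x-\bar x\|^2\le f(x)-f(\bar x)+\langle\lambda,p\rangle+r\|p\|^2,\tag{3.1}
$$

*and, for every $\nu\in Q\cap(\bar\mu+\delta B)$ with $\nu\perp g(x)-p$,*

$$
\frac1r\|x-\bar x\|^2\le f(\bar x)-f(x)-\langle\nu,p\rangle+\langle\nabla_xL(x,\nu),x-\bar x\rangle+r\|p\|^2.\tag{3.2}
$$

*Proof.* Write $u=x-\bar x$ and $z=g(x)-p$. We claim that, for some $r,\delta>0$,

$$
\frac1r\|u\|^2\le\frac12\langle\nabla^2_{xx}L(\xi,\mu)u,u\rangle-\langle\mu,z\rangle+r\|p\|^2\tag{3.3}
$$

whenever $x,\xi\in\bar x+\delta B$, $\mu\in Q\cap(\bar\mu+\delta B)$ and $z\in Q^\circ$.

Suppose not. Taking $r=k$ and $\delta=1/k$, we obtain $u^k\to0$, $Q\ni\mu^k\to\bar\mu$, $z^k=g(\bar x+u^k)-p^k\in Q^\circ$ and matrices $H_k\to H=\nabla^2_{xx}L(\bar x,\bar\mu)$ such that

$$
\frac12\langle H_ku^k,u^k\rangle+\sum_{i=1}^m|\mu_i^kz_i^k|+k\|p^k\|^2<\frac1k\|u^k\|^2.
$$

Here we used that $\mu_i^kz_i^k\le0$ for each $i$. The strict inequality forces $t_k=\|u^k\|>0$, and along a subsequence $u^k/t_k\to v\ne0$. Dividing by $t_k^2$ shows that

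$$
\langle Hv,v\rangle\le0,\qquad p^k=o(t_k),\qquad z_i^k=O(t_k^2)\ \text{ if }\bar\mu_i>0.
$$

For $i\in\mathcal I$ it follows that $z_i^k/t_k\to\langle g_i'(\bar x),v\rangle$. This limit is nonpositive, and it is zero if $i\le l$ or $\bar\mu_i>0$. Thus $v\in\mathcal C\setminus\{0\}$, which contradicts (1.3) and proves the claim.

Now apply Taylor's formula to $L(\cdot,\lambda)$ at $\bar x$ and to $L(\cdot,\nu)$ at $x$. For some $\xi,\xi'$ on the segment joining $\bar x$ and $x$,

$$
\begin{aligned}
\tfrac12\langle\nabla^2_{xx}L(\xi,\lambda)u,u\rangle&=L(x,\lambda)-f(\bar x),\\
\tfrac12\langle\nabla^2_{xx}L(\xi',\nu)u,u\rangle&=L(\bar x,\nu)-L(x,\nu)+\langle\nabla_xL(x,\nu),u\rangle.
\end{aligned}
$$

Inserting the first identity into (3.3) with $\mu=\lambda$ gives (3.1). Inserting the second with $\mu=\nu$ gives (3.2), because $L(\bar x,\nu)\le f(\bar x)$ and $L(x,\nu)-\langle\nu,p\rangle=f(x)+\langle\nu,z\rangle=f(x)$. ∎

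The error bound comes from adding the two inequalities.

**Proposition 3.2.** *If SOSC (1.3) holds, there is $\kappa>0$ such that*

$$
\|x-\bar x\|+\operatorname{dist}(\mu,\mathcal M)\le\kappa\,\sigma(x,\mu)\tag{3.4}
$$

*for all $(x,\mu)$ near $\bar w$.*

*Proof.* Write $\sigma=\sigma(x,\mu)$ and $t=\|x-\bar x\|$. The estimates below are uniform for $(x,\mu)$ near $\bar w$. Define $\nu$ and $p$ by (2.5) with $\rho=1$. By (2.1), $\|\nu-\mu\|=\|p\|\le\sigma$, and hence

$$
\nabla_xL(x,\nu)=O(\sigma),\qquad\nabla_xL(\bar x,\nu)=O(\sigma+t).
$$

For $i\in\mathcal J$, the number $\mu_i+g_i(x)$ is close to $g_i(\bar x)<0$, so $\nu_i=0$. By (2.11), there is $\lambda\in\mathcal M$ with $\lambda-\nu=O(\sigma+t)$.

Both $\nu$ and $\lambda$ tend to $\bar\mu$ as $(x,\mu)\to\bar w$. In view of (2.6), both (3.1) and (3.2) apply, and their sum is

$$
\frac2r\,t^2\le\langle\lambda-\nu,p\rangle+\langle\nabla_xL(x,\nu),x-\bar x\rangle+2r\|p\|^2=O(\sigma t+\sigma^2).
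$$

Thus $t=O(\sigma)$. Consequently $\|\mu-\lambda\|\le\|p\|+\|\nu-\lambda\|=O(\sigma)$. ∎

The subproblems are handled by (3.1) alone.

**Proposition 3.3.** *Let SOSC (1.3) hold, and let $r,\delta$ be as in Lemma 3.1. Let $\|\mu-\bar\mu\|<\delta$ and $\rho\ge4r$. If $y$ minimizes $\bar L(\cdot,\mu;\rho)$ over the compact set $\bar x+\delta B$, and $\nu=\Pi_Q(\mu+\rho g(y))$, then*

$$
\nabla_x\bar L(y,\mu;\rho)=0,\qquad
\|y-\bar x\|\le\operatorname{dist}(\mu,\mathcal M),\qquad
\|\nu-\mu\|\le4\operatorname{dist}(\mu,\mathcal M).
$$

*Proof.* Put $p=(\nu-\mu)/\rho$, $\lambda=\Pi_{\mathcal M}(\mu)$ and $d=\|\lambda-\mu\|$. Since $\bar\mu\in\mathcal M$, both $d$ and $\|\lambda-\bar\mu\|$ are at most $\|\mu-\bar\mu\|<\delta$. By (2.7), the minimality of $y$, and (2.10),

$$
f(y)+\langle\mu,p\rangle+\frac\rho2\|p\|^2\le f(\bar x).
$$

By (2.6), inequality (3.1) holds at $y$. Adding it to the last inequality and using $r\le\rho/4$, we obtain

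$$
\frac1r\|y-\bar x\|^2+\frac\rho4\|p\|^2\le\langle\lambda-\mu,p\rangle\le d\,\|p\|.\tag{3.5}
$$

The second term on the left gives $\|\nu-\mu\|=\rho\|p\|\le4d$. The first then gives $\|y-\bar x\|^2\le4rd^2/\rho\le d^2$. As $d<\delta$, the minimizer $y$ is interior to the ball, so the gradient vanishes there. ∎

We can now prove the theorem of Fernández and Solodov. As in [4], the assertions on convergence concern the case where the method does not stop. The proof shows that if it stops, it does so at a point of $\{\bar x\}\times\mathcal M$.

**Theorem 3.4.** *Let SOSC (1.3) hold at $\bar w=(\bar x,\bar\mu)$, let $\hat c\ge5\kappa$ with $\kappa$ from Proposition 3.2, and let $\psi:\mathbb R_+\to\mathbb R_+$ satisfy $\psi(t)=o(t)$ as $t\to0+$.*

*Then there exist $\bar\varepsilon,\bar\rho>0$ such that the following holds for every $w^0\in(\bar w+\bar\varepsilon B)\cap(\mathbb R^n\times Q)$, all $\rho_k\ge\bar\rho$, and $\epsilon_k=\psi(\sigma_k)$.*

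(i) *At each iteration, (2.2)–(2.4) has a solution. Whichever solutions are chosen, $\{w^k\}$ converges to a point $\hat w=(\bar x,\hat\mu)$ with $\hat\mu\in\mathcal M$.*

(ii) *For each $q\in(0,1)$ there is $\bar\rho_q$ such that, if $\rho_k\ge\bar\rho_q$ for all $k$, then $\|w^{k+1}-\hat w\|\le q\|w^k-\hat w\|$ for all large $k$.*

(iii) *If $\rho_k\to+\infty$, the convergence is $Q$-superlinear.*

(iv) *If $\epsilon_k\le a_1\sigma_k^s$ and $\rho_k\ge a_2/\sigma_k^{s-1}$ for some $a_1,a_2>0$ and $s>1$, the $Q$-order of convergence is at least $s$.*

*Proof.* Choose $\varepsilon\in(0,\delta)$ so that, on $\bar w+\varepsilon B$, the bound (3.4) holds and $\psi(\sigma(w))\le\sigma(w)/4$ whenever $\sigma(w)>0$. Let $\beta$ be a Lipschitz constant of $\sigma$ on this ball, and set

$$
\bar\rho=4\max\{r,\hat c\},\qquad\bar\varepsilon=\frac{\varepsilon}{1+2\hat c\beta}.
$$

We show by induction that

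$$
\|w^k-\bar w\|+2\hat c\,\sigma_k\le\varepsilon.\tag{3.6}
$$

For $k=0$ this follows from $\sigma_0\le\beta\|w^0-\bar w\|$. Suppose that it holds for some $k$. If $\sigma_k=0$, the method stops, and $w^k\in\{\bar x\}\times\mathcal M$ by (3.4). Otherwise, take $(y,\nu)$ from Proposition 3.3 with $\mu=\mu^k$ and $\rho=\rho_k$. This pair satisfies (2.2) and (2.3). It also satisfies (2.4), since

$$
\|(y,\nu)-w^k\|\le\|x^k-\bar x\|+5\operatorname{dist}(\mu^k,\mathcal M)\le5\kappa\sigma_k\le\hat c\,\sigma_k.
$$

So the iteration has a solution. For any solution $w^{k+1}$, relations (2.9), (2.2) and (2.4) give

$$
\sigma_{k+1}\le\theta_k\sigma_k,\qquad\text{where}\quad\theta_k=\frac{\epsilon_k}{\sigma_k}+\frac{\hat c}{\rho_k}\le\frac12.\tag{3.7}
$$

Therefore

$$
\|w^{k+1}-\bar w\|+2\hat c\,\sigma_{k+1}\le\|w^k-\bar w\|+\hat c\,\sigma_k+\hat c\,\sigma_k\le\varepsilon,
$$

which completes the induction.

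By (2.4) and (3.7), $\sum_{j\ge k}\|w^{j+1}-w^j\|\le2\hat c\,\sigma_k$. Hence $\{w^k\}$ converges to some $\hat w\in\bar w+\varepsilon B$ with $\sigma(\hat w)=0$. By (3.4), $\hat w\in\{\bar x\}\times\mathcal M$, which proves (i).

The same sum and the Lipschitz property of $\sigma$ give

$$
\|w^k-\hat w\|\le2\hat c\,\sigma_k,\qquad\sigma_k\le\beta\|w^k-\hat w\|.\tag{3.8}
$$

Combining (3.7) and (3.8), we obtain

$$
\|w^{k+1}-\hat w\|\le2\hat c\beta\,\theta_k\|w^k-\hat w\|.\tag{3.9}
$$

Note that $\epsilon_k/\sigma_k\to0$. For (ii), take $\bar\rho_q=\max\{\bar\rho,4\hat c^2\beta/q\}$, so that $2\hat c\beta\theta_k\le q/2+o(1)$. In case (iii), $\theta_k\to0$. In case (iv),

$$
\theta_k\le(a_1+\hat c/a_2)\,\sigma_k^{s-1}\le(a_1+\hat c/a_2)\,\beta^{s-1}\|w^k-\hat w\|^{s-1}.
$$

In each case the assertion follows from (3.9). ∎

A comment on $\hat c$ is in order. In [4] this constant is introduced as arbitrary, but the proof there also takes it above a threshold. Some threshold is necessary. For the problem of minimizing $x^2/2$ subject to $x-1\le0$, with $\mu^0=0$ and small $x^0\ne0$, the only exact step leads to the origin and has length $|x^0|=\sigma_0$. It is thus admissible only if $\hat c\ge1$.

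The threshold matters only for the existence of steps. A sequence satisfying (2.4) with a smaller constant also satisfies it with $5\kappa$, so all the other conclusions hold for every $\hat c>0$. Moreover, if $\hat c>5\kappa$ and $\epsilon_k>0$, then by continuity every point close enough to the minimizer $y$ is an admissible choice of $x^{k+1}$.

## 4. Two further consequences.

The following results are Corollaries 3.5 and 4.1 of [4]. Both follow quickly from (3.7).

### 4.1. The primal rate for exact subproblem solutions.

**Corollary 4.1.** *In Theorem 3.4, let $\epsilon_k=0$ for all $k$. Then (ii)–(iv) also hold with $\|x^k-\bar x\|$ in place of $\|w^k-\hat w\|$, possibly with a larger $\bar\rho_q$.*

*Proof.* For $i\in\mathcal J$ we have $\mu_i^k\to0$ and $g_i(x^k)\to g_i(\bar x)<0$. Since $\rho_k\ge\bar\rho$, the update (2.3) gives $\mu^k_{\mathcal J}=0$ for large $k$. For such $k$, it follows that $\mu^k=\Pi_Q(\mu^k+g(\bar x))$. Also, $\nabla_xL(x^k,\mu^k)=0$ by (2.2) and (2.8). Hence

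$$
\sigma_k\le\|g(x^k)-g(\bar x)\|\le\ell\|x^k-\bar x\|,
$$

where $\ell$ is a Lipschitz constant of $g$ on $\bar x+\varepsilon B$. By (3.7) and (3.8),

$$
\|x^{k+1}-\bar x\|\le2\hat c\,\sigma_{k+1}\le2\hat c\ell\,\theta_k\|x^k-\bar x\|.
$$

The argument following (3.9) now applies with $\ell$ in place of $\beta$. ∎

### 4.2. Bounded penalty parameters.

Fix $\alpha\in(0,1)$ and $\tau>1$. The rule of [2] sets $\rho_{k+1}=\rho_k$ if $\sigma_{k+1}\le\alpha\sigma_k$, and $\rho_{k+1}=\tau\rho_k$ otherwise.

**Corollary 4.2.** *In the setting of Theorem 3.4, if this rule is used with $\rho_0\ge\bar\rho$, then $\{\rho_k\}$ is bounded.*

*Proof.* Otherwise $\rho_k\to+\infty$, so $\theta_k\to0$. By (3.7), $\sigma_{k+1}\le\alpha\sigma_k$ for all large $k$. The rule then keeps $\rho_k$ constant from some index on, a contradiction. ∎

## 5. Concluding remarks.

Under SOSC, the local theory of the augmented Lagrangian method for (1.1) reduces to inequalities (3.1) and (3.2), Hoffman's bound, and a geometric series. The step that removes most of the work in [4] is (3.5). Without its term $\frac\rho4\|p\|^2$, it is essentially the primal estimate of [4, Corollary 3.2]. With that term, it also bounds the multiplier step, uniformly for all $\rho\ge4r$.

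Our argument uses the polyhedrality of $Q$, both in Lemma 3.1 and through (2.11), and it uses SOSC rather than noncriticality. It therefore does not replace the analyses of the more general settings in [7, 8, 9, 13, 18].
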